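# SHARP BOUNDS FOR FORECAST-FREE RULES IN CONSTRAINED PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We ask what fraction of the optimal gain in expected utility can be guaranteed by a rule that knows the past and present of a market, but not the law of its future. The markets are Itô process models with bounded random coefficients and nonnegative interest rates, and portfolio proportions lie in a closed, convex set $K\neq\{0\}$ containing the origin. For $\gamma\ge1$, one explicit rule secures the fraction $1/\gamma$ in every such market, simultaneously for all utility functions with relative risk aversion between $1$ and $\gamma$. For constant relative risk aversion $\gamma\ge1$ no forecast-free rule guarantees more, and for constant relative risk aversion below $1$ none guarantees any positive fraction. If the utility $U$ is unbounded above and has a negative second derivative at the initial capital, a positive fraction can be guaranteed exactly when $U(\xi U(\xi))=O(U(\xi))$ as $\xi\to\infty$. When $K$ is a linear subspace, we identify the best fraction for every utility function of at most power growth of order below $1$: it is the sharp constant in a martingale inequality of Burkholder type.

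*Key words and phrases.* Portfolio constraints, myopic policies, fractional Kelly strategies, competitive ratio, duality, biconvex functions.

## 1. Introduction and summary

This paper studies utility maximization under convex portfolio constraints, for an investor who observes the current coefficients of the market but has no model for their evolution. We work in the framework of Cvitanić and Karatzas (1992), abbreviated CK.

For logarithmic utility such an investor loses nothing. Section 11 of CK obtains the optimal portfolio from a pointwise minimization involving only the current coefficients, however these are distributed. That section ends by doubting that other utility functions admit a result of this kind. Exact optimality of myopic policies has long been known to be exceptional; see Mossin (1968), Hakansson (1971) and Merton (1971). The quantitative question remains: how close to the logarithmic result can one come?

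Let $V(x)$ be the optimal expected utility from terminal wealth with initial capital $x$, so that $V(x)-U(x)$ is the gain from investing. Let $\rho(x)$ be the largest fraction of this gain that a forecast-free rule can guarantee in all markets (Definition 4.2). Each market has bounded coefficients and a nonnegative interest rate, but no bound is common to all markets. The set $K\ne\{0\}$ is closed and convex and contains the origin, and $U$ satisfies the Inada and growth conditions of Section 3. We prove the following.

1. The constrained version of the "fractional Kelly" rule with fraction $1/\gamma$ earns at least $1/\gamma$ of the optimal gain, for *every* utility function with relative risk aversion in $[1,\gamma]$ (Theorem 5.3). For instance, half-Kelly earns at least half of the optimal gain for all investors with relative risk aversion between $1$ and $2$, at every horizon.

2. This cannot be improved, whatever the set $K$. For constant relative risk aversion $\gamma$, we have $\rho=1/\gamma$ if $\gamma\ge1$ and $\rho=0$ if $\gamma<1$. We also find the exact constant when cumulative investment opportunities are capped (Theorem 7.1). Only the logarithm has $\rho\equiv1$ (Corollary 6.3).

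3. If $U''(x)$ exists and is negative, then $\rho(x)>0$ if and only if $U$ is bounded above or $U(\xi U(\xi))=O(U(\xi))$ (Theorem 8.1). On the scale $\exp\{(\log\xi)^\beta\}$, the threshold is $\beta=1/2$.

4. If $K$ is a linear subspace, then $\rho(x)$ is characterized, for every $U$, by a martingale inequality and by the existence of a biconvex function (Theorem 9.2).

The closest earlier work evaluates a given policy in a given model. Haugh, Kogan and Wang (2006) use a candidate policy to select one of the auxiliary markets of CK, and compute the resulting bound on $V$ numerically. We use the same idea in Section 5. Guasoni and Robertson (2012) express the primal and dual bounds for power utility as two moments under one auxiliary probability measure, and our identities (7.2) are of this type. Kim and Omberg (1996) compute the departure from myopia in a specific model, and Larsen, Mostovyi and Žitković (2018) give expansions around a base model. Fractional Kelly rules were studied as a compromise between growth and security by MacLean, Ziemba and Blazenko (1992). The universal portfolios of Cover (1991) give model-free guarantees for a different criterion, namely growth relative to the best constant portfolio. To our knowledge, none of this literature contains a constant-factor guarantee against the fully informed optimum that is uniform over markets and utility functions, or a matching bound for all forecast-free rules.

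Sections 2–4 set up the problem, and Section 5 proves the guarantee. Section 6 constructs the markets that limit every rule, by averaging over instances in the manner of Yao (1977). Sections 7 and 8 treat power utilities and the growth criterion. Section 9 treats subspace constraints by the method of Burkholder (1981, 1984); see also Aumann and Hart (1986). Section 10 extends the guarantee to consumption and to a higher interest rate for borrowing.

## 2. The model

Fix a horizon $T\in(0,\infty)$ and a standard Brownian motion $W$ in $\mathbb R^d$, with augmented filtration $\{\mathscr F_t\}$. An asterisk denotes transposition. A *market* is a triple $\mathscr M=(r,\theta,\sigma)$ of progressively measurable processes: an interest rate $r\ge0$, a relative risk vector $\theta$, and an invertible $d\times d$ volatility matrix $\sigma$. The stocks have appreciation rates $r\mathbf 1+\sigma\theta$. We assume that $r,\theta,\sigma,\sigma^{-1}$ are bounded, by constants that may depend on $\mathscr M$. The class of all markets is denoted by $\mathfrak M$.

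Fix a closed, convex set $K\subset\mathbb R^d$ with $0\in K$ and $K\ne\{0\}$. A *portfolio* is a $K$-valued, progressively measurable process $\pi$ with $\int_0^T\|\pi\|^2dt<\infty$ a.s. The wealth that it generates from unit capital satisfies

$$dX^\pi=X^\pi\big[r\,dt+\pi^*\sigma\,(dW+\theta\,dt)\big],\qquad X^\pi(0)=1.\tag{2.1}$$

Put

$$B(t)\triangleq\exp\int_0^tr\,ds,\qquad Z(t)\triangleq\exp\Big[-\int_0^t\theta^*dW-\frac12\int_0^t\|\theta\|^2ds\Big].$$

Then $ZX^\pi/B$ is a positive local martingale, hence a supermartingale. The variable $\sup_tB(t)/Z(t)$ has moments of all orders. Hölder's inequality therefore gives, in each market,

$$\sup_{\pi,\tau}E\big[X^\pi(\tau)^p\big]<\infty,\qquad0<p<1,\tag{2.2}$$

where $\tau\le T$ ranges over stopping times.

## 3. Utility functions

A *utility function* is a strictly increasing, strictly concave $C^1$ function $U:(0,\infty)\to\mathbb R$, with $U'(0+)=\infty$, $U'(\infty)=0$ and

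$$U(\xi)\le C(1+\xi^\alpha)\quad\text{for some }C<\infty,\ \alpha\in(0,1).\tag{3.1}$$

Write $\tilde U(y)\triangleq\max_{\xi>0}[U(\xi)-\xi y]$, and in a given market let

$$J(x;\pi)\triangleq EU(xX^\pi(T))\in[-\infty,\infty),\qquad V(x)\triangleq\sup_\pi J(x;\pi).$$

By (2.2), the variables $X^\pi(\tau)$ are tight and the variables $U^+(xX^\pi(\tau))$ are uniformly integrable. In particular, $U(x)\le V(x)<U(\infty)$.

We normalize $U$ at the initial capital $x$ by setting

$$u(a)\equiv u_x(a)\triangleq\frac{U(xa)-U(x)}{xU'(x)},\qquad v(z)\equiv v_x(z)\triangleq1+\max_{a>0}[u(a)-az].\tag{3.2}$$

Let $i$ be the inverse of $u'$. The function $v$ is strictly convex and strictly decreasing, with $v'=-i$, and

$$u(1)=v(1)=0,\qquad u'(1)=-v'(1)=1,\qquad\lim_{z\to\infty}v(z)/z=0.\tag{3.3}$$

We shall repeatedly use the inequality

$$u(a)\le v(z)+az-1,\quad\text{with equality if and only if }z=u'(a).\tag{3.4}$$

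In particular, $\Delta(z)\triangleq v(z)+z-1$ is nonnegative and vanishes only at $z=1$.

The *gain* of a portfolio and the *optimal gain* are

$$g(\mathscr M;\pi)\triangleq Eu(X^\pi(T)),\qquad\bar g(\mathscr M)\triangleq\sup_\pi g(\mathscr M;\pi)\ge0.$$

They equal $J(x;\pi)-U(x)$ and $V(x)-U(x)$, respectively, divided by $xU'(x)$.

## 4. Forecast-free rules

**4.1 DEFINITION.** A *forecast-free rule* $\Pi$ assigns a portfolio to every market, subject to the following condition. If $t\in[0,T]$, $F\in\mathscr F_t$, and the coefficients of two markets agree a.e. on $[0,t]\times F$, then so do the two assigned portfolios. We write $g(\mathscr M;\Pi)$ for the gain of the portfolio assigned to $\mathscr M$.

By the local character of stochastic integrals, the two wealth processes then agree on $[0,t]$, almost surely on $F$. The definition allows any nonanticipative dependence on the paths of $W,r,\theta,\sigma$, including any attempt to learn the model from them. A rule may also depend on $U,x,K$ and $T$.

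**4.2 DEFINITION.** A number $c\in[0,1]$ is *attainable* on a class $\mathfrak N\subset\mathfrak M$ if, for every $\varepsilon>0$, some forecast-free rule $\Pi$ satisfies

$$g(\mathscr M;\Pi)\ge c\,\bar g(\mathscr M)-\varepsilon,\qquad\forall\,\mathscr M\in\mathfrak N.\tag{4.1}$$

The supremum of the attainable numbers is denoted by $\rho(x;\mathfrak N)$, and $\rho(x)\triangleq\rho(x;\mathfrak M)$.

The attainable numbers form an interval containing $0$. The allowance $\varepsilon$ makes the impossibility results stronger. The rules of Sections 5, 7 and 8 satisfy (4.1) with $\varepsilon=0$.

## 5. The projected rule and its auxiliary market

For $\gamma>0$, define

$$\pi_\gamma(t)\triangleq\arg\min_{\pi\in K}\big\|\sigma^*(t)\pi-\theta(t)/\gamma\big\|,\qquad\phi\triangleq\sigma^*\pi_\gamma,\qquad X_\gamma\triangleq X^{\pi_\gamma}.\tag{5.1}$$

The minimizer is a continuous function of $(\sigma(t),\theta(t))$, and $\|\phi\|\le\|\theta\|/\gamma$ because $0\in K$. Thus (5.1) is a forecast-free rule. For $\gamma=1$ it is the log-optimal portfolio of CK.

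The projection is characterized by

$$(\sigma^*\pi-\phi)^*(\theta-\gamma\phi)\le0,\qquad\forall\,\pi\in K.\tag{5.2}$$

Taking $\pi=0$ shows that $\delta\triangleq\phi^*(\theta-\gamma\phi)\ge0$. Define $H_\gamma$ by

$$dH_\gamma=-H_\gamma\big[(r+\delta)\,dt+\gamma\phi^*dW\big],\qquad H_\gamma(0)=1.$$

This is the state-price density of the auxiliary market of CK, Section 8, with dual process $\sigma(\gamma\phi-\theta)$. Finally, set

$$A(t)\triangleq\int_0^t\Big(r+\delta+\frac\gamma2\|\phi\|^2\Big)ds\ge0,\qquad\Lambda(t)\triangleq\int_0^t\phi^*dW+\frac{\gamma-1}2\int_0^t\|\phi\|^2ds.\tag{5.3}$$

**5.1 LEMMA.** *We have*

$$X_\gamma=e^{A+\Lambda},\qquad H_\gamma=e^{-A-\gamma\Lambda}.\tag{5.4}$$

*For every portfolio $\pi$, the process $H_\gamma X^\pi$ is a supermartingale. Consequently, for every utility function,*

$$\bar g(\mathscr M)\le Ev(H_\gamma(T)).\tag{5.5}$$

PROOF. The identities follow from Itô's formula and $\phi^*\theta=\delta+\gamma\|\phi\|^2$. The relative drift of the positive process $H_\gamma X^\pi$ is the left-hand side of (5.2), so this process is a supermartingale. For (5.5), take $a=X^\pi(T)$ and $z=H_\gamma(T)$ in (3.4), and then take expectations. □

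For $\gamma\ge1$, let $\mathscr U_\gamma$ be the class of utility functions for which

$$\xi U'(\xi)\text{ is nonincreasing and }\xi^\gamma U'(\xi)\text{ is nondecreasing}.\tag{5.6}$$

For $U$ of class $C^2$, this says that $1\le-\xi U''(\xi)/U'(\xi)\le\gamma$.

**5.2 LEMMA.** *If $U\in\mathscr U_\gamma$, then $v_x(b^{-\gamma})\le\gamma u_x(b)$ for all $x>0$ and $b>0$.*

PROOF. Put $f(b)=\gamma u(b)-v(b^{-\gamma})$ and $a=i(b^{-\gamma})$. Then $f(1)=0$ and

$$bf'(b)=\gamma\,[\,bu'(b)-au'(a)\,].$$

Let $b\ge1$. The second condition in (5.6) gives $u'(b)\ge b^{-\gamma}=u'(a)$, so $b\le a$. The first condition then gives $f'(b)\ge0$. For $b\le1$ all these inequalities are reversed. Thus $f$ has its minimum at $b=1$. □

**5.3 THEOREM.** *Let $\gamma\ge1$. In every market, for every $U\in\mathscr U_\gamma$ and every $x>0$,*

$$J(x;\pi_\gamma)-U(x)\ge\frac1\gamma\,[V(x)-U(x)].\tag{5.7}$$

*Moreover, if the optimal certainty-equivalent return $\kappa\ge0$ is defined by $V(x)=U(xe^\kappa)$, then*

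$$J\big(xe^{(1-1/\gamma)\kappa};\pi_\gamma\big)\ge V(x).\tag{5.8}$$

PROOF. Since $A\ge0$ and $\gamma\ge1$, (5.4) gives

$$H_\gamma(t)^{-1/\gamma}\le X_\gamma(t),\qquad0\le t\le T.\tag{5.9}$$

By the two lemmas,

$$\bar g(\mathscr M)\le Ev(H_\gamma(T))\le\gamma Eu\big(H_\gamma(T)^{-1/\gamma}\big)\le\gamma Eu(X_\gamma(T)),$$

which is (5.7). The same argument, normalized at $x'=xe^\kappa$, gives

$$0=\sup_\pi Eu_{x'}\big(e^{-\kappa}X^\pi(T)\big)\le Ev_{x'}\big(e^\kappa H_\gamma(T)\big)\le\gamma Eu_{x'}\big(e^{-\kappa/\gamma}X_\gamma(T)\big).$$

This is (5.8). □

## 6. Markets with a hidden signal

We now construct families of markets in which future opportunities are decided by the price movements during one of many short periods. An investor who knows the market knows which period matters, and can hedge. A forecast-free rule sees the same past in all these markets. The next lemma shows that, on average over the family, such a rule fares no better than if the decision were made by an independent lottery.

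Let $\Sigma$ be a finite set, let $q_s>0$ with $\sum_{s\in\Sigma}q_s=1$, and let $\mathscr M^s$, $s\in\Sigma$, be markets. For $j=1,\dots,n$, let $\{E_{s,j}\}_{s\in\Sigma}$ be an $\mathscr F_T$-measurable partition of the sample space with $P(E_{s,j})=q_s$. Suppose that these $n$ partitions are independent. Suppose also that $\mathscr M_j$ is a market that agrees with $\mathscr M^s$ on $[0,T]\times E_{s,j}$, for each $s$.

**6.1 LEMMA.** *Let $\Pi$ be a forecast-free rule, with wealth process $X^s$ in $\mathscr M^s$. Let $Y^s$ be random variables with values in $[1/C,C]$. Then*

$$\frac1n\sum_{j=1}^ng(\mathscr M_j;\Pi)\le\sum_{s\in\Sigma}q_sE\big[v(Y^s)+Y^sX^s(T)-1\big]+\eta_n,\tag{6.1}$$

*where $\eta_n\to0$, and the sequence $\{\eta_n\}$ depends only on $v$, $C$ and $\{q_s\}$.*

PROOF. On $E_{s,j}$, the terminal wealth of the rule in $\mathscr M_j$ equals $X^s(T)$. The left-hand side of (6.1) is therefore $\sum_sE[f_su(X^s(T))]$, where $f_s=n^{-1}\sum_j1_{E_{s,j}}$.

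By (3.3), the function $G(f,y)=fv(y/f)$ extends continuously to $[0,1]\times(0,\infty)$, with $G(0,y)=0$. By (3.4),

$$f_su(X^s(T))\le G(f_s,q_sY^s)+q_sY^sX^s(T)-f_s,$$

and this also holds where $f_s=0$. Sum over $s$, use $\sum_sf_s=1$, and take expectations. Since $G(q_s,q_sy)=q_sv(y)$, we obtain (6.1) with

$$\eta_n=\sum_sE\sup_{1/C\le y\le C}\big|G(f_s,q_sy)-G(q_s,q_sy)\big|.$$

The variable $nf_s$ is binomial with parameters $n$ and $q_s$. Hence $\eta_n\to0$, by the law of large numbers and the uniform continuity of $G$ on compact sets. □

For $a>1$, let $\mathfrak N_a$ be the class of markets in which $\theta\equiv0$, $\sigma$ is a constant multiple of the identity, and $B(T)\le a$.

**6.2 THEOREM.** *For every utility function, every $x>0$ and every $a>1$, we have $\rho(x;\mathfrak N_a)\le u(a)/v(1/a)$. In particular,*

$$\rho(x)\le\chi(x)\triangleq\inf_{a>1}\frac{u_x(a)}{v_x(1/a)}.\tag{6.2}$$

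PROOF. Put $x_1=i(1/a)/a$, so that $v(1/a)=u(ax_1)+1-x_1$. If $x_1=1$, the asserted bound equals $1$ and there is nothing to prove. Assume $x_1\ne1$, and let $u(a)/v(1/a)<c\le1$. We show that $c$ is not attainable on $\mathfrak N_a$.

STEP 1. *A fair bet.* For small $p>0$, define $x_0>0$ by $(1-p)x_0+px_1=1$. As $p\downarrow0$,

$$(1-p)u(x_0)+p\,u(ax_1)=p\,v(1/a)+o(p).$$

Fix $p$ so small that $c$ times the left-hand side exceeds $p\,u(a)$.

Let $w$ be a scalar Brownian motion. Stop the martingale $\exp(w(t)-t/2)$ when it reaches $\{x_0,x_1\}$, or at time $h$ if that comes first. Let $\xi$ be its final value, and put

$$q=P(\xi=x_1),\qquad g_0=q\,u(ax_1)+E[u(\xi);\,\xi\ne x_1].$$

As $h\to\infty$, we have $q\to p$ and $g_0\to(1-p)u(x_0)+p\,u(ax_1)$. We can therefore fix $h$ and $\varepsilon>0$ such that

$$c\,g_0>q\,u(a)+2\varepsilon.\tag{6.3}$$

STEP 2. *The markets.* Choose $\pi_0\in K\setminus\{0\}$. Divide $[0,T/2]$ into $n$ equal intervals $I_1,\dots,I_n$. Take $\theta\equiv0$, and let $\sigma$ be $\sigma_0$ times the identity, where $\sigma_0^2\|\pi_0\|^2T/(2n)=h$.

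Let $\pi^j$ be the portfolio that equals $\pi_0$ during $I_j$, until wealth reaches $\{x_0,x_1\}$, and equals $0$ at all other times. With zero interest on $[0,T/2]$, its wealth $\xi_j$ at time $T/2$ has the law of $\xi$. The variables $\xi_1,\dots,\xi_n$ are independent.

Let $\mathscr M^0$ have $r\equiv0$, and let $\mathscr M^1$ have $r=(2/T)(\log a)1_{(T/2,T]}$. Let $\mathscr M_j$ agree with $\mathscr M^1$ on $\{\xi_j=x_1\}$ and with $\mathscr M^0$ on its complement. This event belongs to $\mathscr F_{T/2}$, so $\mathscr M_j$ is a market in $\mathfrak N_a$. Furthermore,

$$\bar g(\mathscr M_j)\ge g(\mathscr M_j;\pi^j)=g_0.$$

STEP 3. *The bound for rules.* For any forecast-free rule, $EX^0(T)\le1$ and $EX^1(T)\le a$. Apply Lemma 6.1 with $Y^0=1$ and $Y^1=u'(a)$. The case of equality in (3.4) yields

$$\frac1n\sum_{j=1}^ng(\mathscr M_j;\Pi)\le q\,u(a)+\eta_n.\tag{6.4}$$

Choose $n$ with $\eta_n\le\varepsilon$. By (6.3), every rule violates (4.1) in at least one of the markets $\mathscr M_j$. □

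**6.3 COROLLARY.** *We have $\rho(x)=1$ for all $x>0$ if and only if $U$ is a positive affine transformation of the logarithm.*

PROOF. Sufficiency is Theorem 5.3 with $\gamma=1$. Conversely, (3.4) gives $u(a)\le v(1/a)$, with equality only if $u'(a)=1/a$. Thus $\rho(x)=1$ forces $\xi U'(\xi)$ to be constant on $[x,\infty)$. □

**6.4 REMARK.** Three natural enlargements of the class of rules do not help.

(i) The bound (6.4) can be averaged over an independent randomization of the rule.

(ii) The process $(r,\theta,\sigma)$ has the same law in all the markets $\mathscr M_j$, so the rule may be told this law. What it lacks is the joint law with prices.

(iii) Suppose an informed adviser may choose, for each market, the best of $N$ given rules. Then one rule is chosen in at least $n/N$ of the markets $\mathscr M_j$. For large $n$, Lemma 6.1 applied to this subfamily gives the same conclusion.

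## 7. The case of power utility

Let $U(\xi)=\xi^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\ne1$. Then

$$u(a)=\frac{a^{1-\gamma}-1}{1-\gamma},\qquad v(z)=\frac\gamma{1-\gamma}\big(z^{(\gamma-1)/\gamma}-1\big).$$

The process $A$ of (5.3) measures cumulative investment opportunities, since

$$A(T)=\int_0^T\max_{\pi\in K}\Big[r+\pi^*\sigma\theta-\frac\gamma2\|\sigma^*\pi\|^2\Big]dt.$$

For $\Gamma>0$, let $\mathfrak M_\Gamma$ be the class of markets with $A(T)\le\Gamma$ a.s.

**7.1 THEOREM.** *For this utility function and every $x>0$,*

$$\rho(x;\mathfrak M_\Gamma)=\frac{e^{(1-\gamma)\Gamma}-1}{\gamma\,\big(e^{(1-\gamma)\Gamma/\gamma}-1\big)}.\tag{7.1}$$

*The rule $\pi_\gamma$ attains this value, with $\varepsilon=0$, for all $\Gamma$ at once. Over the class of all markets,*

$$\rho(x)=\begin{cases}1/\gamma,&\gamma>1,\\0,&0<\gamma<1.\end{cases}$$

PROOF. The process $e^{(1-\gamma)\Lambda}$ is an exponential martingale with bounded integrand. Its terminal value is thus the density of a probability measure $\tilde P$. By (5.4),

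$$g(\mathscr M;\pi_\gamma)=\tilde E\,u\big(e^{A(T)}\big),\qquad Ev(H_\gamma(T))=\tilde E\,v\big(e^{-A(T)}\big).\tag{7.2}$$

The increasing functions $u(e^t)$ and $v(e^{-t})$ vanish at $t=0$. The quotient of their derivatives is $\exp\{-(1-\gamma)^2t/\gamma\}$, which decreases. Hence $u(e^t)/v(e^{-t})$ decreases on $(0,\infty)$. Its value at $t=\Gamma$ is the right-hand side of (7.1). Together with (5.5) and (7.2), this shows that $\pi_\gamma$ attains that value on $\mathfrak M_\Gamma$.

For the opposite inequality, note that $\mathfrak N_a\subset\mathfrak M_\Gamma$ when $a=e^\Gamma$, and apply Theorem 6.2. The last assertion follows by letting $\Gamma\to\infty$ and using Theorem 5.3. □

**7.2 REMARK.** The value $\rho$ is discontinuous at the logarithm. It tends to $1$ as $\gamma\downarrow1$, but vanishes for every $\gamma<1$. The utility functions $\xi^\alpha/\alpha$, $0<\alpha<1$, which are the basic examples in the existence theory of CK, thus admit no positive forecast-free guarantee over all markets.

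## 8. A growth criterion

We next locate the transition between the logarithm and the positive powers.

**8.1 THEOREM.** *Suppose that $U''(x)$ exists and is negative. Then $\rho(x)>0$ if and only if*

$$U(\infty)<\infty\qquad\text{or}\qquad\limsup_{\xi\to\infty}\frac{U(\xi U(\xi))}{U(\xi)}<\infty.\tag{8.1}$$

*The necessity of (8.1) does not require the assumption on $U''(x)$.*

**8.2 LEMMA.** *For every utility function and every $x>0$, condition (8.1) is equivalent to $\chi(x)>0$.*

PROOF. The ratio $u(a)/v(1/a)$ is positive and continuous on $(1,\infty)$, and tends to $1$ as $a\downarrow1$. So $\chi(x)>0$ if and only if $v(1/a)=O(u(a))$ as $a\to\infty$. This holds if $U(\infty)<\infty$, because $v\le1+u(\infty)$.

Assume $U(\infty)=\infty$. With $y=U'(x)$, we have $v(z)=[\tilde U(yz)-\tilde U(y)]/(xy)$. By concavity, $U(k\xi)$ and $U(\xi)$ have the same order as $\xi\to\infty$, for each fixed $k>0$. Therefore $\chi(x)>0$ is equivalent to

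$$\tilde U(1/\xi)=O(U(\xi)),\qquad\xi\to\infty.\tag{8.2}$$

Since $\tilde U(1/\xi)\ge U(\xi U(\xi))-U(\xi)$ for large $\xi$, (8.2) implies (8.1).

Conversely, suppose that $U(\xi U(\xi))\le CU(\xi)$ for all large $\xi$, with $C\ge1$. Take $\xi$ so large that also $U(\xi)>C^2$, and put $\xi'=\xi U(\xi)$. Using the hypothesis twice, we get

$$U(C^2\xi')\le U(\xi'U(\xi'))\le C^2U(\xi)=C^2\xi'/\xi.$$

The concave function $t\mapsto U(t)-t/\xi$ is thus positive at $t=\xi$ and nonpositive at $t=C^2\xi'>\xi$. Its maximum is attained to the left of $C^2\xi'$. Hence $\tilde U(1/\xi)\le U(C^2\xi')\le C^2U(\xi)$. □

PROOF OF THEOREM 8.1. Necessity follows from Theorem 6.2 and Lemma 8.2. For sufficiency, assume $\chi=\chi(x)>0$. Choose $C\ge1$ and $s_0\in(0,1/(4C)]$ such that

$$u(1+s)\ge s-Cs^2,\qquad|s|\le s_0,$$

and put $\beta=u(1+s_0)/2\le s_0/2$.

Consider the rule that places the amount $\beta$ in the log-optimal fund $X_1$, places $1-\beta$ in the bond, and never transfers between them. Its wealth is $X=\beta X_1+(1-\beta)B$. Its portfolio $(\beta X_1/X)\pi_1$ takes values in $K$, and the rule is forecast-free.

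For $z>0$, put $s=\beta(1-z)/z>-\beta$. We claim that, for some $c\in(0,\beta]$,

$$F(z)\triangleq u(1+s)-\beta(1-z)\ge c\,\Delta(z),\qquad\forall\,z>0.\tag{8.3}$$

First let $z\ge z_0\triangleq\beta/(\beta+s_0)$. Then $|s|\le s_0$ and $\beta+s\le1/(2C)$. Since $\beta(1-z)=\beta s/(\beta+s)$,

$$F(z)\ge\frac{s^2}{\beta+s}-Cs^2\ge\frac{s^2}{2(\beta+s)}=\frac{\beta(1-z)^2}{2z}.$$

The assumption $U''(x)<0$ makes $i$ differentiable at $1$, so $\Delta(z)=O((1-z)^2)$ near $1$. Also $\Delta(z)\le z-1$ for $z\ge1$. Thus $\Delta(z)$ is at most a constant multiple of $(1-z)^2/z$ on $[z_0,\infty)$, and (8.3) holds there for small $c$.

Now let $z<z_0$. Then $u(1+s)\ge2\beta$ and $1+s=(1-\beta)+\beta/z$. By concavity and the definition of $\chi$,

$$F(z)\ge\tfrac12u(1+s)\ge\tfrac12\beta\,u(1/z)\ge\tfrac12\beta\chi\,v(z)\ge\tfrac12\beta\chi\,\Delta(z).$$

This proves (8.3).

Finally, take $z=H_1(T)=1/X_1(T)$. Then $X(T)\ge1+s$, and $Ez\le1$ by Lemma 5.1 with $\pi=0$. By (8.3) and (5.5),

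$$Eu(X(T))\ge c\,Ev(z)+(\beta-c)E(1-z)\ge c\,\bar g(\mathscr M).\qquad\square$$

**8.3 EXAMPLE.** Suppose that $U(\xi)=\exp\{(\log\xi)^\beta\}$ for large $\xi$, with $0<\beta<1$. The logarithm of the ratio in (8.1) is asymptotic to $\beta(\log\xi)^{2\beta-1}$. Thus (8.1) holds if and only if $\beta\le1/2$. The relative risk aversion of all these functions tends to $1$ at infinity, so its limit does not decide whether a guarantee exists.

## 9. Incomplete markets: equivalent conditions

In this section $K\ne\{0\}$ is a linear subspace. This covers the unconstrained case and the incomplete markets of Karatzas, Lehoczky, Shreve and Xu (1991). We characterize $\rho(x)$ for an arbitrary utility function.

**9.1 DEFINITION.** Let $e_1,\dots,e_N$ be independent symmetric signs, and let $\alpha_k=\alpha_k(e_1,\dots,e_{k-1})$ take values in $(-1,1)$. The *zigzag martingale* started at $(z,\ell)\in(0,\infty)^2$ is the pair

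$$\mathsf Z_k=z\prod_{j\le k,\ j\text{ even}}(1+\alpha_je_j),\qquad\mathsf L_k=\ell\prod_{j\le k,\ j\text{ odd}}(1+\alpha_je_j),\qquad0\le k\le N.$$

Steps with $\alpha_k=0$ will be called *idle*. In the proof below, $\mathsf Z$ is the state-price density faced by the informed investor. The factor $\mathsf L$ prices the risks that a forecast-free rule cannot hedge.

**9.2 THEOREM.** *Let $K$ be a nonzero linear subspace, let $U$ be a utility function, and let $x>0$. For $c\in[0,1]$, the following conditions are equivalent.*

(A) $c\le\rho(x)$.

(B) *For every $N$ and every zigzag martingale started at $(1,1)$,*

$$c\,Ev(\mathsf Z_N)\le Ev(\mathsf Z_N\mathsf L_N).\tag{9.1}$$

(C) *There is a function $\zeta:(0,\infty)^2\to\mathbb R$, convex in each variable separately, such that*

$$\zeta(1,1)=0,\qquad\zeta(z,\ell)\le\Phi(z,\ell)\triangleq v(z\ell)-c\,v(z).\tag{9.2}$$

*In particular, $\rho(x)$ does not depend on $d$, on $T$ or on the subspace $K$.*

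PROOF OF (A) ⇒ (B). It suffices to treat an attainable $c$. Fix a zigzag martingale started at $(1,1)$. We first prove

$$Ev(\mathsf Z_N\mathsf L_N)\ge c\min_{y>0}E\Delta(y\mathsf Z_N).\tag{9.3}$$

STEP 1. *The markets.* Take a unit vector $\pi_0\in K$, and let $w=\pi_0^*W$. All the markets will have $r\equiv0$, $\sigma$ equal to the identity, and $\theta$ a scalar multiple of $\pi_0$. Put $t_k=kT/N$ and $I_k=[t_{k-1},t_k]$.

For even $k$, realize $e_k$ as the sign of the increment of $w$ over $I_k$. Fix $h\in(0,T/N)$ and put

$$\mu_k(t)=E\big[e_k\mid\mathscr F_{t\wedge(t_k-h)}\big].$$

This martingale takes values in $[-1,1]$, vanishes up to time $t_{k-1}$, and is the stochastic integral of a bounded process with respect to $w$.

Let $\Sigma$ be the set of sign sequences $s=(s_k)$ indexed by the odd $k\le N$, with uniform weights $q_s$. Write $\alpha_k^s$ for $\alpha_k$ evaluated with the odd-numbered signs replaced by $s$. Define

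$$Z^s(t)=\prod_{k\text{ even}}\big(1+\alpha_k^s\mu_k(t)\big),\qquad L_k^s=\prod_{j\le k,\ j\text{ odd}}(1+\alpha_j^ss_j).$$

These variables lie in a compact subset of $(0,\infty)$ that does not depend on $h$. We have $dZ^s=-Z^s\vartheta^sdw$ with $\vartheta^s$ bounded. Let $\mathscr M^s$ be the market with $\theta=\vartheta^s\pi_0$.

For odd $k$, divide $I_k$ into $n$ equal parts, and let $e_{k,j}$ be the sign of the increment of $w$ over the $j$th part. Put

$$E_{s,j}=\{e_{k,j}=s_k\text{ for all odd }k\}.$$

Let $\mathscr M_j$ agree with $\mathscr M^s$ on $E_{s,j}$. Its coefficients are progressively measurable, because $\alpha_k$ involves only earlier signs. The hypotheses of Lemma 6.1 are satisfied.

STEP 2. *The bound for rules.* Let $X^s$ be the wealth of a forecast-free rule in $\mathscr M^s$, and put

$$Q_k=\sum_sq_sE\big[L_k^sZ^s(t_k)X^s(t_k)\big].$$

The variable $L_k^s$ is $\mathscr F_{t_{k-1}}$-measurable, and $Z^sX^s$ is a supermartingale. Hence

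$$Q_k\le\sum_sq_sE\big[L_k^sZ^s(t_{k-1})X^s(t_{k-1})\big].$$

For even $k$, the right-hand side is $Q_{k-1}$. For odd $k$, reversing $s_k$ does not change the market on $[0,t_{k-1}]$. By Definition 4.1, it does not change $X^s(t_{k-1})$. Nor does it change $Z^s(t_{k-1})$, $L^s_{k-1}$ or $\alpha_k^s$. The factor $1+\alpha_k^ss_k$ therefore averages to $1$, and the right-hand side is again $Q_{k-1}$.

Thus $Q_N\le Q_0=1$. Lemma 6.1, with $Y^s=Z^s(T)L_N^s$, gives

$$\frac1n\sum_{j=1}^ng(\mathscr M_j;\Pi)\le\sum_sq_sEv\big(Z^s(T)L_N^s\big)+\eta_n.\tag{9.4}$$

STEP 3. *The informed investor.* Let $\bar Z$ be the terminal state-price density of $\mathscr M_j$. Each $Z^s(T)$ depends only on the increments of $w$ within the even-numbered intervals, and so is independent of $E_{s,j}$. The law of $\bar Z$ is therefore the $q$-mixture of the laws of the $Z^s(T)$, whatever $j$ and $n$ may be.

Choose $y_h$ with $E[\bar Z\,i(y_h\bar Z)]=1$. If $\bar Z$ takes values in $[1/C,C]$, then $y_h\in[1/C,C]$. By martingale representation in the filtration of $w$, the claim $i(y_h\bar Z)$ is the terminal wealth, from unit capital, of a portfolio proportional to $\pi_0$. This portfolio takes values in $K$. Hence

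$$\bar g(\mathscr M_j)\ge Eu(i(y_h\bar Z))=E\Delta(y_h\bar Z)=\sum_sq_sE\Delta\big(y_hZ^s(T)\big).\tag{9.5}$$

Combine (4.1), (9.4) and (9.5). Let $\varepsilon\downarrow0$, then $n\to\infty$, and then $h\downarrow0$ along a sequence on which $y_h$ converges. In the last limit $\mu_k(T)\to e_k$ a.s., so the mixture of the laws of $(Z^s(T),L_N^s)$ converges to the law of $(\mathsf Z_N,\mathsf L_N)$. Bounded convergence gives (9.3).

STEP 4. *Dilution.* Prefix $2k$ idle steps to the zigzag martingale. Run the original martingale only if the first $2k$ signs are all positive, an event of probability $p=4^{-k}$, and stay at $(1,1)$ otherwise. Applied to this new martingale, (9.3) reads

$$p\,Ev(\mathsf Z_N\mathsf L_N)\ge c\min_{y>0}\big[p\,E\Delta(y\mathsf Z_N)+(1-p)\Delta(y)\big].$$

The minimizer $y(p)$ satisfies $(1-p)\Delta(y(p))\le p\,E\Delta(\mathsf Z_N)$, by comparison with $y=1$. Thus $y(p)\to1$ as $p\to0$. Discard the nonnegative term $(1-p)\Delta(y(p))$, divide by $p$, and let $k\to\infty$. Since $E\Delta(\mathsf Z_N)=Ev(\mathsf Z_N)$, we obtain (9.1). □

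PROOF OF (B) ⇒ (C). This is Burkholder's construction. Let $\zeta(z,\ell)$ be the infimum of $E\Phi(\mathsf Z_N,\mathsf L_N)$ over all zigzag martingales started at $(z,\ell)$. Then $\zeta\le\Phi$, and (B) gives $\zeta(1,1)=0$.

Zigzag martingales can be continued from their endpoints by other zigzag martingales, with idle steps inserted to match lengths and parities. Hence

$$\zeta(z,\ell)\le E\zeta(\mathsf Z_N,\mathsf L_N)$$

for every zigzag martingale started at $(z,\ell)$. Every point of $(0,\infty)^2$ is reached with positive probability by some zigzag martingale started at $(1,1)$, so $\zeta>-\infty$ everywhere. Martingales with a single nonidle step show that $\zeta$ is midpoint convex in each variable. Being locally bounded above, it is convex in each variable. □

PROOF OF (C) ⇒ (A). We turn $\zeta$ into a trading rule.

STEP 1. *A conjugate function.* For $z>0$ and $m\in\mathbb R$, define

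$$\Psi(z,m)\triangleq\inf_{\ell>0}[\zeta(z,\ell)+m\ell]-1.$$

The convex function $\zeta(1,\cdot)$ touches $v$ from below at $1$. Its slope there is therefore $-1$, and $\Psi(1,1)=0$. For $m<0$ we have $\Psi(z,m)=-\infty$, because $\Phi(z,\ell)$ decreases in $\ell$.

The convex function $\zeta(\cdot,\ell)$ is dominated by $\Phi(\cdot,\ell)$, which is $o(z)$ at infinity by (3.3). It is therefore nonincreasing. Using (9.2) and (3.4), and writing $u(0)=u(0+)$, we obtain

$$\Psi(z,m)\le\Psi(z/b,m)\le u(mb/z)-c\,v(z/b),\qquad m\ge0,\ b\ge1.\tag{9.6}$$

Fix $h\in(0,1)$. Suppose $\Psi(z,m)>-\infty$, and put $z_\pm=z(1\pm h)$. The convex functions

$$f_\pm(\ell)=\zeta(z_\pm,\ell)+m\ell-1-\Psi(z,m)$$

satisfy $f_++f_-\ge0$, by the convexity of $\zeta$ in its first variable. By separation, there is an affine function with $-f_-(\ell)\le\lambda\ell+\nu\le f_+(\ell)$ on $(0,\infty)$. With $m_\pm=m\mp\lambda$, this says

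$$\Psi(z_\pm,m_\pm)\ge\Psi(z,m)\pm\nu.\tag{9.7}$$

In particular, both left-hand sides are finite, and $m_\pm\ge0$. Fix one such choice of $m_\pm$ and $\nu$ for every pair $(z,m)$.

STEP 2. *The rule.* Use the notation of Section 5 with $\gamma=1$. Since $K$ is a subspace, $\delta=0$. Thus $D\triangleq BH_1=B/X_1$ is a positive, continuous martingale. Let $\tau_0=0$ and

$$\tau_{k+1}=T\wedge\inf\{t\ge\tau_k:\ |D(t)/D(\tau_k)-1|=h\}.$$

Almost surely, $\tau_k=T$ for all large $k$.

We define processes $M$ and $S$ recursively, starting from $M(0)=1$ and $S(0)=0$. On $\{\tau_k<T\}$, apply Step 1 to $(z,m)=(D(\tau_k),M(\tau_k))$. For $t\in[\tau_k,\tau_{k+1}]$, write $D(t)=p_+z_++p_-z_-$ with $p_\pm\ge0$ and $p_++p_-=1$, and set

$$M(t)=p_+m_++p_-m_-,\qquad S(t)=S(\tau_k)+\nu(p_+-p_-).$$

By induction and (9.7), on $\{\tau_k<T\}$ the pair $(z,m)$ takes finitely many values and satisfies $\Psi(z,m)\ge S(\tau_k)>-\infty$. So the construction can be continued, and no measurability question arises.

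The processes $M\ge0$ and $S$ are stochastic integrals of step processes with respect to $D$, and $S(\cdot\wedge\tau_k)$ is a bounded martingale. If $dM=\psi\,dD$, the product rule and $DX_1=B$ give

$$d(MX_1)=(M-\psi D)\,dX_1+\psi\,dB.$$

Thus $MX_1$ is the value of a self-financing position in the fund $X_1$ and the bond.

Put $\mu=(1+h)/(1-h)$, so that $1/z_\pm\le\mu/D(t)$. Use (9.7), then (9.6) with $b=B(t)$, and then the concavity of $u$ and the convexity of $v$:

$$S(t)\le\sum_\pm p_\pm\Psi(z_\pm,m_\pm)\le u\big(\mu M(t)X_1(t)\big)-c\,v(H_1(t)).\tag{9.8}$$

Fix $\beta\in(0,1)$, take $h$ so small that $\beta\mu<1$, and define

$$X\triangleq\beta\mu\,MX_1+(1-\beta\mu)B.$$

This is a strictly positive, continuous wealth process with $X(0)=1$. Its portfolio is a scalar multiple of $\pi_1$, and so takes values in $K$. The construction uses only the past of $B$ and $X_1$, so it defines a forecast-free rule.

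STEP 3. *The guarantee.* By concavity, $B\ge1$, (9.8) and $ES(\tau_k)=0$,

$$Eu(X(\tau_k))\ge\beta c\,Ev(H_1(\tau_k))+(1-\beta)\,u\Big(\frac{1-\beta\mu}{1-\beta}\Big).$$

The variables $u^+(X(\tau_k))$ are uniformly integrable, by (2.2) and (3.1). So are the variables $v^-(H_1(\tau_k))\le D(\tau_k)$. Let $k\to\infty$, apply Fatou's lemma on both sides, and use (5.5):

$$Eu(X(T))\ge\beta c\,\bar g(\mathscr M)+(1-\beta)\,u\Big(\frac{1-\beta\mu}{1-\beta}\Big).$$

The last term does not depend on the market, and it tends to $0$ as $h\downarrow0$. Hence $\beta c$ is attainable. Letting $\beta\uparrow1$ gives $\rho(x)\ge c$. □

**9.3 EXAMPLE.** For power utility with $\gamma>1$, put $q=1-1/\gamma$, so that $v(z)=(1-z^q)/q$. Condition (C) holds with $c=1/\gamma$ and $\zeta(z,\ell)=1-\ell z^q$. Indeed, (9.2) reduces to $\ell^q\le1-q+q\ell$.

**9.4 REMARK.** The proof of (A) ⇒ (B) uses only markets with $r\equiv0$ and $\sigma$ equal to the identity. For subspace constraints, uncertainty about future risk premia alone therefore accounts for the whole worst-case loss.

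## 10. Extensions

**1. Consumption.** Theorem 5.3 extends to the consumption/investment problem of CK, Section 6. Let $U_1$ be continuous on $[0,T]\times(0,\infty)$, and suppose that $U_2$ and every $U_1(t,\cdot)$ belong to $\mathscr U_\gamma$. Define a deterministic plan $(c^0,\xi^0)$ and a number $y>0$ by

$$U_1'(t,c^0(t))=U_2'(\xi^0)=y,\qquad\int_0^Tc^0(t)\,dt+\xi^0=x.$$

Its total utility $V^0(x)$ is the optimal value when $r$ and $\theta$ vanish. In a general market, use the portfolio $\pi_\gamma$ and consume at the rate $c^0(t)X_\gamma(t)$. The resulting wealth is $[\int_t^Tc^0\,ds+\xi^0]X_\gamma(t)$. The total expected utility $J$ of this policy, and the optimal value $V(x)$ of the problem, satisfy

$$J-V^0(x)\ge\frac1\gamma\,[V(x)-V^0(x)].$$

To see this, let $c(\cdot)$ and $\xi$ be the consumption and terminal wealth of any admissible policy. By (3.4), Lemma 5.2 and (5.9),

$$U_1(t,c(t))-U_1(t,c^0(t))\le\gamma\big[U_1(t,c^0(t)X_\gamma(t))-U_1(t,c^0(t))\big]+y\big[H_\gamma(t)c(t)-c^0(t)\big].$$

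The analogous inequality holds for $U_2$ at time $T$. Integrate, add, and take expectations. The terms multiplied by $y$ have a nonpositive total, by the budget inequality $E[\int_0^TH_\gamma c\,dt+H_\gamma(T)\xi]\le x$ of CK, (9.4).

**2. A higher rate for borrowing.** Suppose that borrowing costs a bounded rate $R\ge r$, as in CK, Appendix B. The relative drift of wealth becomes the concave function

$$f(\pi)=r+\pi^*\sigma\theta-(R-r)(\pi^*\mathbf 1-1)^+.$$

Let $\pi_\gamma$ maximize $f(\pi)-\frac\gamma2\|\sigma^*\pi\|^2$ over $K$, and put $\phi=\sigma^*\pi_\gamma$. The first-order condition is

$$f(\pi)\le f(\pi_\gamma)+\gamma\phi^*(\sigma^*\pi-\phi),\qquad\forall\,\pi\in K.$$

Replace $r+\delta$ in Section 5 by $f(\pi_\gamma)-\gamma\|\phi\|^2$, which is at least $r$ by the case $\pi=0$. The proofs of Lemma 5.1 and Theorem 5.3 then apply unchanged.

**3. General constraints and general utility functions.** When $K$ is not a subspace, Theorems 5.3 and 6.2 give $1/\gamma\le\rho(x)\le\chi(x)$ for $U\in\mathscr U_\gamma$. The two bounds coincide for constant relative risk aversion $\gamma$. We do not know whether the characterization of Theorem 9.2 remains valid for such $K$ and arbitrary $U$, since its proof uses positions of both signs.
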